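# Adaptive minimax estimation of a multiplicative separable regression function with any number of bounded factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study random design regression when the regression function is a product of $d$ univariate functions, each bounded by one and lying in a Besov ball $B^s_{p,r}(M)$ with $s>(1/p-1/2)_+$. The errors need only have a variance bounded by a known constant. The design density is unknown, but comparable to a product of densities bounded from above and below. We construct an adaptive wavelet estimator and bound its quadratic risk for all $n$ and $d$. For the uniform design, Gaussian errors and wavelets with more than $s$ vanishing moments, a lower bound matches it up to a constant free of $n$ and $d$. The rate is $dn^{-2s/(2s+1)}$ for $d\le n^{s/(2s+1)}$, and then grows more slowly with $d$. If $s>1/p$, it tends to zero exactly when $\ln d=o(n)$, although no sparsity is assumed. When the design density is known and bounded from above and below, and the integral of the regression function stays away from zero, a thresholding estimator attains the same rate in almost linear time.

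**Keywords** Nonparametric regression · Multiplicative separable regression function · High dimension · Minimax rate · Wavelet methods.

**Mathematics Subject Classification** 62G08, 62G20.

## 1 Motivations

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent and identically distributed, with $X_i=(X_{i,1},\ldots,X_{i,d})\in[0,1]^d$ and

$$Y_i=h(X_i)+\xi_i,\qquad h(x)=\prod_{\ell=1}^d f_\ell(x_\ell).\tag{1}$$

The factors $f_\ell$ are unknown, and the goal is to recover $h$.

Kernel estimation of such functions by marginal integration goes back to Linton and Nielsen (1995). For $d=2$, Chesneau (2013, Theorem 2) gives an adaptive wavelet estimator whose mean integrated squared error (MISE) over Besov balls is $O((\ln n/n)^{2s/(2s+1)})$, where $s$ is the smaller smoothness. That theorem requires a known design density, a known positive lower bound on $|\int h|$, and $s>1/p$ when $p<2$.

Unidimensional rates for products also follow from more general results. Baraud and Birgé (2014) and Schmidt-Hieber (2020) treat composite functions, up to logarithmic factors. Kanagawa *et al.* (2016) and Suzuki *et al.* (2016) treat sums of products of functions in reproducing kernel Hilbert spaces. These upper bounds add up the errors of the $d$ factors or have constants depending on $d$. They give at best $dn^{-2s/(2s+1)}$, the rate familiar from additive models (see Ferrere *et al.* (2026) for growing $d$), and say nothing once $d\ge n^{2s/(2s+1)}$. For additive models, Raskutti *et al.* (2012) and Yuan and Zhou (2016) obtain a logarithmic dependence on $d$ by assuming sparsity.

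We determine the minimax rate in (1) jointly in $n$ and $d$, for factors bounded by one in a Besov ball with $s>(1/p-1/2)_+$ and designs comparable to a product. Adding up the errors turns out to be suboptimal as soon as $d\gg n^{s/(2s+1)}$, where up to two further regimes appear. For $d=2$, our result removes the logarithm from Chesneau's rate, dispenses with the knowledge of the design density and with the condition on $\int h$, and enlarges the range of Besov balls.

The reason for the new regimes is that the norm of $h$ is exponentially small in $\sum_\ell\|1-|f_\ell|\|_1$. So either $h$ is negligible, or its factors are close to $\pm1$-valued functions in a summable way. A related observation, that few factors of a non-negligible product can be small, is used by Novak and Rudolf (2016) and Krieg and Rudolf (2019) for uniform recovery from exact values. In their problem, $2^d$ values are needed when the smoothness radius is large.

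Section 2 lists the assumptions and Section 3 gives a general risk bound. The estimators and their rates are in Section 4, and the proofs in Section 5.

## 2 Assumptions and notations

We write $\|\cdot\|_p$ for the Lebesgue $\mathbb L^p$ norm of a function and for the $\ell_p$ norm of a vector. We set $y_+=\max(y,0)$ and $\operatorname{cl}(y)=\max(-1,\min(y,1))$. The main result uses three assumptions.

**(H1)** $\|f_\ell\|_\infty\le1$ for every $\ell$.

**(H2)** $\mathbb E(\xi_1\mid X_1)=0$ and $\mathbb E(\xi_1^2\mid X_1)\le\sigma^2$, where $\sigma>0$ is known.

**(H3)** $X_1$ has a density $q$. There are $c_3\in(0,1]$ and densities $q_1,\ldots,q_d$ on $[0,1]$ such that
$$c_3\le q_\ell\le \frac1{c_3},\qquad c_3\le\frac{q(x)}{\prod_\ell q_\ell(x_\ell)}\le\frac1{c_3}.$$
None of $q$, $q_\ell$, $c_3$ needs to be known.

The loss is measured by $\|v\|_Q^2=\int v^2q$. If $c_3\le q\le1/c_3$, then **(H3)** holds with $q_\ell=1$, and the risk is equivalent to the MISE uniformly in $d$.

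Only our fast estimator needs the next two assumptions.

**(H4)** $c_3\le q\le1/c_3$, and both $q$ and $c_3$ are known.

**(H5)** $|\int h|\ge\omega$ for some $\omega\in(0,1)$, which may be unknown.

## 3 A general risk bound

Let $(g_\theta)_{\theta\in\Theta}$ be a countable family of functions from $[0,1]^d$ to $[-1,1]$, with weights satisfying $\sum_\theta e^{-\Delta(\theta)}\le1$. Put $\lambda=1/(32+8\sigma^2)$, $\rho(y)=\operatorname{sign}(y)\ln(1+|y|+y^2/2)$ and

$$T(\theta,\theta')=\sum_{i=1}^n\rho\Big(\lambda\big[(Y_i-g_\theta(X_i))^2-(Y_i-g_{\theta'}(X_i))^2\big]\Big),$$

$$\Upsilon(\theta)=\Delta(\theta)+\sup_{\theta'}\{T(\theta,\theta')-\Delta(\theta')\}\ \ge0.$$

Let $\hat\theta$ be the first index, in a fixed enumeration, such that $\Upsilon(\hat\theta)\le\inf\Upsilon+1$.

**Theorem 1** *Under* **(H1)** *and* **(H2)**, *for any design density,*
$$\mathbb E\|g_{\hat\theta}-h\|_Q^2\le\inf_{\theta\in\Theta}\Big\{6\|g_\theta-h\|_Q^2+\frac{4\Delta(\theta)+2}{\lambda n}\Big\}.$$

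This theorem is a tool built from known ideas: the influence function of Catoni (2012), the min–max criterion of Audibert and Catoni (2011), and weights as in Baraud *et al.* (2017). The main work is to find a family that approximates all products at the right cost.

## 4 Adaptive wavelet estimation

### 4.1 Wavelet basis on [0,1]

We use the orthonormal basis of Cohen *et al.* (1993), with $N$ vanishing moments, continuously differentiable elements and coarsest level $\tau$. We denote by $(\psi_{\tau-1,k})_k$ an orthonormal basis of the coarsest scaling space with $\psi_{\tau-1,0}=1$. The whole basis is then $\{\psi_{j,k}:j\ge\tau-1,\ k\in I_j\}$, with $2^j\le|I_j|\le2^{j+1}$.

At level $j$, the supports lie in intervals of length at most $C2^{-j}$ with bounded overlap. Moreover $\|\psi_{j,k}\|_\infty\le C2^{j/2}$ and $\|\psi_{j,k}'\|_\infty\le C2^{3j/2}$. Write $\beta_j(v)=(\int v\psi_{j,k})_{k\in I_j}$. For $p\in[1,\infty]$, these properties give

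$$2^{j(1/2-1/p)}\|\beta_j(v)\|_p\le C\|v\|_p,\qquad\Big\|\sum_kb_k\psi_{j,k}\Big\|_p\le C2^{j(1/2-1/p)}\|b\|_p.\tag{2}$$

### 4.2 Besov balls

For $M>0$ and $p,r\in[1,\infty]$, we say that $v\in B^s_{p,r}(M)$ if
$$\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_j(v)\|_p\big)_{j\ge\tau}\Big\|_r\le M.$$
The coarsest coefficients of the factors are already controlled by **(H1)**. Let $\mathcal H$ be the set of products (1) whose factors satisfy **(H1)** and belong to $B^s_{p,r}(M)$. Throughout,

$$s>(1/p-1/2)_+.\tag{3}$$

### 4.3 The estimators

For an integer $m\ge1$, let $j_m=\tau+\lceil\log_2m\rceil$, and let $T_m$ be the set of powers of two in $[1,4m+2j_m]$.

**Selection estimator $\hat h$.** The depth $\operatorname{dp}(y)$ of a dyadic rational $y\in(0,1)$ is the least $i$ such that $2^iy$ is an integer. A finite set $S$ of such points defines the sign function $\varepsilon_S(x)=(-1)^{|S\cap[0,x]|}$.

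A code $\theta$ consists of:

- an integer $m\ge2$, a sign $\pm$ and an integer $z_0$;
- finite sets $S_1,\ldots,S_d$ of dyadic rationals in $(0,1)$;
- for $\tau-1\le j\le j_m$, a number $t_j\in T_m$ and integers $z_{\ell,j,k}$, with $\ell\le d$ and $k\in I_j$.

Its function and its weight are

$$g_\theta(x)=\operatorname{cl}\Big(\pm e^{z_0/m}\prod_{\ell=1}^dg_\ell(x_\ell)\Big),\qquad g_\ell=\varepsilon_{S_\ell}+\frac1{\sqrt m}\sum_{j\le j_m}\sum_kz_{\ell,j,k}\psi_{j,k},\tag{4}$$

$$\begin{aligned}\Delta(\theta)={}&3+2\ln\big(m(1+|z_0|)\big)+\sum_{j\le j_m}\ln|T_m|+\sum_\ell\sum_{y\in S_\ell}\ln\big(d\,4^{\operatorname{dp}(y)}\big)\\&+\sum_{j\le j_m}\Big\{d|I_j|e^{-t_j}+\sum_{\ell,k:\,z_{\ell,j,k}\ne0}\big(t_j+\ln(4z_{\ell,j,k}^2)\big)\Big\}.\end{aligned}\tag{5}$$

We add a null code, with function $0$ and weight $1$.

These weights are admissible. Since $\sum_{z\neq0}(4z^2)^{-1}<1$, summing $e^{-\Delta}$ over the $z_{\ell,j,k}$ and then over the $t_j$ gives a factor at most $1$. The sets $S_\ell$ give at most $\exp(\sum_{i\ge1}2^{i-1}4^{-i})=e^{1/2}$, and $(m,\pm,z_0)$ gives at most $3$. The total is at most $3e^{-5/2}+e^{-1}<1$.

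We set $\hat h=g_{\hat\theta}$, with $\hat\theta$ as in Section 3. The only model parameter it uses is $\sigma$.

**Thresholding estimator $\tilde h$.** Suppose **(H4)** and $n\ge2$. Put $m=\lfloor n/2\rfloor$, $C_*^2=(1+\sigma^2)/c_3$ and
$$W_{i,\ell,j,k}=\frac{Y_i\,\psi_{j,k}(X_{i,\ell})}{q(X_i)},\qquad\hat\mu=\frac1n\sum_{i=1}^n\frac{Y_i}{q(X_i)}.$$
For this estimator, the index $(j,k)=(\tau-1,0)$ is always omitted. For $t\in T_m$, let
$$\bar\alpha^{\,t}_{\ell,j,k}=\frac1m\sum_{i=1}^mW_{i,\ell,j,k}\mathbf 1_{\{|W_{i,\ell,j,k}|\le C_*\sqrt{m/t}\}},$$
$$\hat\alpha^{\,t}_{\ell,j,k}=\operatorname{sign}(\bar\alpha^{\,t}_{\ell,j,k})\big(|\bar\alpha^{\,t}_{\ell,j,k}|-4C_*\sqrt{t/m}\big)_+.$$
For each $j\le j_m$, let $\hat t_j\in T_m$ minimize the Euclidean distance between the vectors
$$\hat\alpha_j^{\,t}=(\hat\alpha^{\,t}_{\ell,j,k})_{\ell,k}\qquad\text{and}\qquad Z_j=\Big(\frac1m\sum_{i=m+1}^{2m}W_{i,\ell,j,k}\Big)_{\ell,k}.$$
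We define

$$\tilde h(x)=\operatorname{cl}\Big(\hat\mu\prod_{\ell=1}^d\Big(1+\frac{\hat w_\ell(x_\ell)}{\hat\mu}\Big)\Big),\qquad\hat w_\ell=\sum_{j\le j_m}\sum_k\hat\alpha^{\,\hat t_j}_{\ell,j,k}\psi_{j,k},\tag{6}$$

with $\tilde h=0$ if $\hat\mu=0$. Fitting it takes $O(nd\ln^2n)$ arithmetic operations and evaluations of $q$ and of the wavelets.

The ratio form and the truncated coefficients follow Chesneau (2013); for the truncation, see also Delyon and Juditsky (1996). Soft thresholding is due to Donoho and Johnstone (1994). Here the threshold is selected level by level and is shared by all coordinates.

### 4.4 Rates of convergence

Put $d_n=n^{s/(2s+1)}$, $\Lambda_n=\ln(e+d/d_n)$, $\bar s=(s-1/p)_+$ and

$$R_n^{(1)}=dn^{-\frac{2s}{2s+1}},\qquad R_n^{(2)}=\Big(d^{1/p}\Big(\frac{\Lambda_n}n\Big)^s\Big)^{\frac1{2s+1-1/p}},\qquad R_n^{(3)}=\Big(\frac{\Lambda_n}n\Big)^{\frac{\bar s}{2\bar s+1}}.$$

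The rate is
$$R_n=\begin{cases}R_n^{(1)}&\text{if }d\le d_n,\\ \min\big(R_n^{(2)},R_n^{(3)},1\big)&\text{if }d>d_n.\end{cases}$$

**Theorem 2** *Assume* **(H1)**–**(H3)** *and* (3). *There is a constant $C$, depending only on $s,p,M,\sigma,c_3$ and the basis, such that for all $n\ge1$ and $d\ge1$,*
$$\sup_{h\in\mathcal H}\mathbb E\|\hat h-h\|_Q^2\le CR_n.$$

**Theorem 3** *Assume* **(H1)**, **(H2)**, **(H4)**, **(H5)** *and* (3), *and let $h\in\mathcal H$. There is a constant $C$, depending only on $s,p,M,\sigma,c_3,\omega$ and the basis, such that for all $n\ge2$ and $d\ge1$,*
$$\mathbb E\|\tilde h-h\|_2^2\le CR_n.$$

Neither bound can be improved by more than a constant.

**Theorem 4** *Assume* (3) *and $s<N$. Let $q=1$, let $\xi_1\sim\mathcal N(0,\sigma^2)$ be independent of $X_1$, and let $\omega\in(0,1)$. There is $c>0$, free of $n$ and $d$, such that for all $n\ge1$, $d\ge1$ and every estimator $\check h$,*
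$$\sup_{h\in\mathcal H,\ \int h\ge\omega}\mathbb E\|\check h-h\|_2^2\ge cR_n.$$

For $d=2$, after dividing the responses by the product of the known bounds on the factors, the next statement contains Theorem 2 of Chesneau (2013), with $\hat h$ as the estimator.

**Corollary 1** *Assume* **(H1)**, **(H2)** *and $c_3\le q\le1/c_3$, with $q$ unknown. Let $d$ be fixed and $f_\ell\in B^{s_\ell}_{p_\ell,r_\ell}(M)$, with $s_\ell>(1/p_\ell-1/2)_+$ for every $\ell$. Then, with $s_*=\min_\ell s_\ell$,*
$$\mathbb E\|\hat h-h\|_2^2\le Cn^{-2s_*/(2s_*+1)}.$$
*Under* **(H4)** *and* **(H5)**, *the same holds for $\tilde h$.*

**Remark 1** Take $s=1$ and $p=2$. The rate is $dn^{-2/3}$ up to $d=n^{1/3}$. It is then $d^{1/5}(\Lambda_n/n)^{2/5}$, up to $d$ of order $(n/\ln n)^{3/4}$. Beyond that point it is $\min((\Lambda_n/n)^{1/4},1)$.

**Remark 2** Let $d$ depend on $n$. If $s>1/p$, then $R_n\to0$ if and only if $\ln d=o(n)$. If $s\le1/p$, then $R_n\to0$ if and only if $d=o((n/\ln n)^{sp})$. By (3), both ranges extend beyond $d=n^{2s/(2s+1)}$.

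**Remark 3** We claim no efficient algorithm for $\hat h$. Also, **(H3)** restricts the dependence between the coordinates when $d$ is large, and we do not treat stronger dependence.

## 5 Proofs

The constants $C$ and $c$ are positive and may vary between occurrences. They never depend on $n$, $m$, $d$ or the particular $h$. For the upper bounds we may take $r=\infty$.

**Proof of Theorem 1.** Write $\mathcal R(\theta)=\|g_\theta-h\|_Q^2$. The difference of squares in the first term of $T(\theta,\theta')$ equals
$$V=(g_{\theta'}-g_\theta)(X_1)\,\big(2\xi_1+(2h-g_\theta-g_{\theta'})(X_1)\big).$$
Hence $\mathbb EV=\mathcal R(\theta)-\mathcal R(\theta')$ and
$$\mathbb EV^2\le(16+4\sigma^2)\|g_\theta-g_{\theta'}\|_Q^2\le(\mathcal R(\theta)+\mathcal R(\theta'))/\lambda.$$
We have $e^{\rho(y)}\le1+y+y^2/2$ for all $y$, because $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Therefore
$$\mathbb Ee^{T(\theta,\theta')}\le\exp\big(n\lambda(3\mathcal R(\theta)-\mathcal R(\theta'))/2\big).$$

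Fix $\theta$ and set
$$Z=\ln\sum_{\theta'}\exp\big\{T(\theta,\theta')-\Delta(\theta')-n\lambda(3\mathcal R(\theta)-\mathcal R(\theta'))/2\big\}.$$
Then $\mathbb Ee^Z\le1$, so $\mathbb EZ\le0$. Every exponent in the sum is at most $Z$, and $T$ is antisymmetric. Thus
$$\Upsilon(\theta)\le\Delta(\theta)+Z+\tfrac32n\lambda\mathcal R(\theta),$$
$$\Upsilon(\hat\theta)\ge\Delta(\hat\theta)-T(\theta,\hat\theta)-\Delta(\theta)\ge-\Delta(\theta)-Z-\tfrac12n\lambda\big(3\mathcal R(\theta)-\mathcal R(\hat\theta)\big).$$
Since $\Upsilon(\hat\theta)\le\Upsilon(\theta)+1$, we get $\frac12n\lambda\mathcal R(\hat\theta)\le3n\lambda\mathcal R(\theta)+2\Delta(\theta)+2Z+1$. Taking expectations ends the proof. □

The proof of Theorem 2 needs four lemmas. The first collects properties of the rate.

**Lemma 1**

(i) *If $d>d_n$, then $d/d_n\le dR_n\le(d/d_n)^2\Lambda_n$ and $R_n^2\ge\min(1,\Lambda_n/n)$.*

(ii) *We have $R_1=1$ and $d_n^{-2}\le R_n\le \min(1,CR_n^{(1)})$. If $R_n<1$, then $\Lambda_n<n$ and $\ln^2(en)+\ln d\le CnR_n$.*

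(iii) *For $1\le m\le n$, $R_m\le C(n/m)^\kappa R_n$, where $\kappa=\max(3/4,2s/(2s+1))<1$.*

*Proof.* Put $y=d/d_n$, $\nu_1=(1/p)/(2s+1-1/p)$ and $\nu_2=s/(2s+1-1/p)$. Then $\nu_1<1$ by (3), $\nu_2\le1/2$, and
$$R_n^{(1)}=y/d_n,\qquad R_n^{(2)}=y^{\nu_1}\Lambda_n^{\nu_2}/d_n\ge(\Lambda_n/n)^{\nu_2},\qquad R_n^{(3)}\ge1/d_n.$$
This gives (i). It also shows that $R_n^{(1)}$ is the least of $R_n^{(1)},R_n^{(2)},R_n^{(3)},1$ when $y\le1$, and that $R_n^{(2)}\le CR_n^{(1)}$ when $y>1$. So $R_n$ is within a constant factor of the minimum of these four numbers.

Part (ii) follows, using $\ln d\le\Lambda_n+\ln n$, together with $\Lambda_n<2$ if $y\le1$ and (i) if $y>1$.

Finally, $\Lambda_m\le\Lambda_n+\ln(n/m)$ gives $\Lambda_m/m\le C(n/m)^{3/2}\Lambda_n/n$. Hence each of the four numbers satisfies the inequality in (iii). □

A factor whose modulus is close to one is close to a sign function with few jumps.

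**Lemma 2** *Let $f\in B^s_{p,\infty}(M)$ with $|f|\le1$, and put $L(f)=\|1-|f|\|_1$. There are a sign and a set $S$ such that*
$$\|\pm f-\varepsilon_S\|_1\le C(L(f)+1/d).$$
*If $s>1/p$, then $S=\emptyset$. If $s\le1/p$, then $|S|\le Cd^{1/(sp)-1}$ and the points of $S$ have depth at most $C\ln(ed)$.*

*Proof.* For $i\ge\tau$, let $P_if$ be the part of the wavelet series of $f$ with levels $j<i$. By (2), $\|f-P_if\|_p\le C2^{-is}$. Since $\|\beta_j(f)\|_\infty\le C2^{-j/2}$, we also have $\|(P_if)'\|_\infty\le C2^i$.

Suppose that $s>1/p$. Then $\|f-P_if\|_\infty\le C2^{-i\bar s}$. So $f$ may be taken continuous, and $|f(x)-f(x')|\le1/2$ whenever $|x-x'|\le c$. If $f$ has no zero, then $\|\pm f-1\|_1=L(f)$ for one choice of sign. Otherwise $L(f)\ge c$, and $\|f-1\|_1\le2\le CL(f)$.

Suppose that $s\le1/p$. Put $\eta=L(f)+1/d$, and take the least $i\ge\tau$ with $2^{-isp}\le\eta$. Then $2^i\le C\eta^{-1/(sp)}$. By the Markov inequality, the set
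$$E=\{|f|<3/4\}\cup\{|f-P_if|>1/4\}$$
has measure at most $C\eta$.

Cut $[0,1]$ into dyadic cells of length $2^{-i-i_0}$, with a constant $i_0$ such that $P_if$ oscillates by at most $1/4$ on each closed cell. On each cell, let $\varepsilon$ be the sign of $P_if$ at the left endpoint, counting zero as positive. Outside $E$, the function $P_if$ has the sign of $f$ and modulus at least $1/2$, so $\varepsilon=\operatorname{sign}f$. Hence $\|f-\varepsilon\|_1\le C\eta$.

If $\varepsilon$ jumps at the right endpoint of a cell, then $P_if$ has a zero in the closed cell. Then $|P_if|\le1/4$ on that cell, which therefore lies in $E$. The number of jumps is thus at most
$$C\eta2^i\le C\eta^{1-1/(sp)}\le Cd^{1/(sp)-1}.$$
Their depth is at most $i+i_0\le C\ln(ed)$. Take for $S$ the set of jumps. □

The next lemma is where the three regimes arise. For functions $v_1,\ldots,v_d$, let $b_j=(b_{\ell,j,k})_{\ell,k}$ collect all their coefficients of level $j$. Set
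$$\mathcal E_j(t)=\frac tm\sum_{\ell,k}\ln\Big(1+\frac{mb_{\ell,j,k}^2}t\Big)+\frac{d2^je^{-t}}m.$$

**Lemma 3** *Let $R_m<1$, and let $f_1,\ldots,f_d\in B^s_{p,\infty}(M)$ satisfy* **(H1)**. *Put $v_\ell=f_\ell-\varepsilon_{S_\ell}$, where either all the $S_\ell$ are empty, or $d>d_m$, $s\le1/p$ and $|S_\ell|\le Cd^{1/(sp)-1}$. Let $A=1$ if $d\le d_m$, and $A=1+\sum_\ell\|v_\ell\|_1$ otherwise. Then there are $t_j\in T_m$ such that*
$$\sum_{j\le j_m}\mathcal E_j(t_j)+\sum_{j>j_m}\|b_j\|_2^2\le CAR_m.$$

*Proof.* Write $a=R_m$ and $\Lambda=\Lambda_m$. Define the real number $J$ by
$$2^J=m^{1/(2s+1)}\ \text{ if }d\le d_m,\qquad2^J=ma^2/\Lambda\ \text{ if }d>d_m.$$
For every $j\ge\tau-1$, let $t_j$ be the least power of two that is at least $2\Lambda+(j-J)_+$. By Lemma 1, $J\ge0$ and $\Lambda<m$, so $t_j\in T_m$ for $j\le j_m$.

The second terms of the $\mathcal E_j(t_j)$ sum to at most $Cd2^Je^{-2\Lambda}/m$. If $d\le d_m$, this is at most $Ca$, because $a=d2^J/m$. If $d>d_m$, it equals $Ca\cdot da\,e^{-2\Lambda}/\Lambda$, which is at most $Ca$ by Lemma 1(i).

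Let $G_j$ be the first term of $\mathcal E_j(t_j)$. For $j>j_m$, we have $mb_{\ell,j,k}^2\le Cm2^{-j}\le C$, so $\|b_j\|_2^2\le CG_j$. It remains to prove that $\sum_{j\ge\tau-1}G_j\le CAa$. For any fixed $\pi\in(0,2]$, the inequality $\ln(1+y)\le Cy^{\pi/2}$ gives

$$G_j\le C(t_j/m)^{1-\pi/2}\|b_j\|_\pi^\pi.\tag{7}$$

If the $S_\ell$ are empty, the Besov condition, and **(H1)** at level $\tau-1$, give

$$\|b_j\|_p\le Cd^{1/p}2^{-j(s+1/2-1/p)}.\tag{8}$$

*Case $d\le d_m$.* Here $t_j\le C(1+(j-J)_+)$. For $\pi\le\min(p,2)$, (7), (8) and the Hölder inequality yield
$$G_j\le Ct_j\,a\,2^{(j-J)(1-\pi(s+1/2))}.$$
Take $\pi=1/(2s+1)$ for $j\le J$ and $\pi=\min(p,2)$ for $j>J$. Then $1-\pi(s+1/2)$ is $1/2$ in the first range and, by (3), negative in the second. The sum is at most $Ca$.

*Case $d>d_m$.* By (2), $\|b_j\|_1\le CA2^{j/2}$. For $j\le J$, (7) with $\pi=1$ gives
$$G_j\le CA(2^j\Lambda/m)^{1/2}=CAa\,2^{(j-J)/2}.$$
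For $j>J$ there are two possibilities.

Suppose first that $a=R_m^{(3)}$, which is always so when $p=\infty$. Since $a<1$, we have $\bar s>0$, the $S_\ell$ are empty, and $a=2^{-J\bar s}$. Also $\|b_j\|_\infty\le C2^{-j(\bar s+1/2)}$. Hence
$$G_j\le\|b_j\|_1\|b_j\|_\infty\le CAa\,2^{-(j-J)\bar s}.$$

Otherwise $a=R_m^{(2)}$ and $p<\infty$, which means that $d2^{-Jsp}=a^{p-1}\le1$. Then (8) holds for $j>J$ even if the $S_\ell$ are not empty. Indeed, at a level $j\ge\tau$, the function $\varepsilon_{S_\ell}$ has at most $C|S_\ell|\le Cd^{1/(sp)-1}\le C2^{j(1-sp)}$ nonzero coefficients, each of modulus at most $C2^{-j/2}$. If $p\le2$, (7) with $\pi=p$ gives
$$G_j\le C(1+j-J)\,a\,2^{-(j-J)(sp+p/2-1)},$$
and $sp+p/2>1$ by (3). If $p>2$, the Hölder inequality gives
$$G_j\le\|b_j\|_2^2\le\|b_j\|_1^{\frac{p-2}{p-1}}\|b_j\|_p^{\frac p{p-1}}\le CA\,(d2^{-jsp})^{\frac1{p-1}}=CAa\,2^{-(j-J)\frac{sp}{p-1}}.$$
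In every case the sum is at most $CAa$. □

**Lemma 4** *Assume* **(H3)**. *Let $h\in\mathcal H$ and $L=\sum_\ell L(f_\ell)$. For every $m\ge1$ there is a code $\theta$, null if $R_m=1$, such that*
$$\|g_\theta-h\|_Q^2\le C(1+L)e^{-c_3L}R_m,\qquad\Delta(\theta)\le C(1+L)mR_m.$$

*Proof.* In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the density $q_\ell$ for functions of $x_\ell$, and to $\prod_\ell q_\ell$ for functions of $x$. By **(H3)**, it suffices to bound $\|g_\theta-h\|$. Since $\|f_\ell\|^2\le\int|f_\ell|q_\ell\le1-c_3L(f_\ell)$, we have

$$\|h\|^2\le e^{-c_3L},\qquad\prod_{i\ne\ell}\|f_i\|^2\le e^{1-c_3L}.\tag{9}$$

The null code always satisfies the bound on the weight, and it settles the case $R_m=1$. Assume from now on that $a=R_m<1$.

*Coding the factors.* If $d\le d_m$, take $S_\ell=\emptyset$. Otherwise take $S_\ell$ from Lemma 2 and change the signs of the factors accordingly, so that $h=\pm\prod_\ell f_\ell$. Lemma 3 applies with $A\le C(1+L)$ and provides the $t_j$.

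For a coefficient $b=b_{\ell,j,k}$ with $j\le j_m$, let $z=z_{\ell,j,k}$ be $0$ if $mb^2<t_j$, and an integer nearest to $\sqrt m\,b$ otherwise. In the latter case $4z^2\le16t_j(mb^2/t_j)$. So in both cases
$$(\sqrt m\,b-z)^2+\big(t_j+\ln(4z^2)\big)\mathbf 1_{\{z\ne0\}}\le Ct_j\ln(1+mb^2/t_j).$$
By Lemma 3, the second line of (5) is at most $C(1+L)ma$, and the $g_\ell$ of (4) satisfy
$$\delta^2:=\sum_\ell\|f_\ell-g_\ell\|^2\le C(1+L)a.$$

*Cost of the jumps.* Jumps occur only if $s\le1/p$ and $d>d_m$. They then contribute at most $Cd^{1/(sp)}\ln(ed)$ to (5). In this case $a=R_m^{(2)}$, so
$$d^{1/(sp)}\Lambda_m/m=a^{(2s+1-1/p)/s}\le a^2.$$
By Lemma 1(i), $\ln(ed)=\ln(eda)+\ln(1/a)\le C\Lambda_m+1/a$. The contribution is therefore at most $Cma$.

*Passing to the product.* If $\|f_\ell-g_\ell\|\ge\|f_\ell\|/2$ for some $\ell$, then (9) gives $\|h\|^2\le4\delta^2e^{1-c_3L}$, and the null code works.

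Otherwise $\gamma_\ell=\langle f_\ell,g_\ell\rangle/\|g_\ell\|^2$ lies in $[2/9,2]$ for every $\ell$. The function $g^*=\pm\prod_\ell\gamma_\ell g_\ell$ is the orthogonal projection of $h$ on the line spanned by $\prod_\ell g_\ell$. The Pythagorean theorem, a telescoping sum and (9) give
$$\|h-g^*\|^2=\prod_\ell\|f_\ell\|^2-\prod_\ell\|\gamma_\ell g_\ell\|^2\le\sum_\ell\|f_\ell-\gamma_\ell g_\ell\|^2\prod_{i\ne\ell}\|f_i\|^2\le\delta^2e^{1-c_3L}.$$

Take $z_0=\lfloor m\sum_\ell\ln\gamma_\ell\rfloor$. Replacing $\prod_\ell\gamma_\ell$ by $e^{z_0/m}$ moves $g^*$ by at most $\|h\|/m$, and $\|h\|^2/m^2\le e^{-c_3L}a$. Applying $\operatorname{cl}$ does not increase the error, so the first bound holds.

Finally, $|z_0|\le2md+1$. The remaining terms of (5) are thus at most $C(\ln^2(em)+\ln d)\le Cma$, by Lemma 1(ii). □

**Proof of Theorem 2.** The choice $m=n$ in Lemma 4 would lose a factor $1+L$ in the weight. We therefore code $h$ more coarsely when $L$ is large. Put
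$$K=(1+L)^{1/(1-\kappa)},\qquad m=\lceil n/K\rceil.$$
By Lemma 1(iii), $(1+L)R_m\le C(1+L)K^\kappa R_n=CKR_n$. The code of Lemma 4 thus satisfies
$$\|g_\theta-h\|_Q^2\le CKe^{-c_3L}R_n\le CR_n.$$
If $m\ge2$, then $m\le2n/K$, so $\Delta(\theta)/n\le C(m/n)KR_n\le CR_n$. If $m=1$, the code is null and $\Delta(\theta)/n=1/n\le R_n$. Theorem 1 now gives the result. □

Theorems 3 and 4 both use the following comparison. For a tuple $v=(v_1,\ldots,v_d)$ of functions in $\mathbb L^2([0,1])$ with zero integrals, put $|v|^2=\sum_\ell\|v_\ell\|_2^2$ and $F(v)(x)=\prod_\ell(1+v_\ell(x_\ell))$.

**Lemma 5** *If $|v|\le\varrho$ and $|v'|\le\varrho$, then*
$$|v-v'|\le\|F(v)-F(v')\|_2\le e^{\varrho^2}|v-v'|.$$

*Proof.* Expand the products. Terms involving different sets of coordinates are orthogonal, and keeping those with one coordinate gives the lower bound.

The derivative of $F$ at $v$ in a direction $u$ is $\sum_\ell u_\ell\prod_{i\ne\ell}(1+v_i)$. Its squared norm is
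$$\sum_\ell\|u_\ell\|_2^2\prod_{i\ne\ell}(1+\|v_i\|_2^2)+\sum_{\ell\ne\ell'}\Big(\int u_\ell v_\ell\Big)\Big(\int u_{\ell'}v_{\ell'}\Big)\prod_{i\ne\ell,\ell'}(1+\|v_i\|_2^2).$$
By the Cauchy–Schwarz inequality, this is at most $e^{\varrho^2}(1+\varrho^2)|u|^2\le e^{2\varrho^2}|u|^2$. Integrating along the segment from $v$ to $v'$ gives the upper bound. □

**Proof of Theorem 3.** Here $m=\lfloor n/2\rfloor$. Since $R_m\le CR_n$ and the loss is at most $4$, we may assume $R_m<1$.

*Reduction to the marginals.* Let $\mu=\int h$, and let $w_\ell+\mu$ be the integral of $h$ over all coordinates but $x_\ell$. Then $h=\mu F(w/\mu)$, and $|w|\le\|h\|_2\le1$ by the Bessel inequality. Put $\Gamma^2=(\hat\mu-\mu)^2+|\hat w-w|^2$.

If $\Gamma>\omega/2$, then $\|\tilde h-h\|_2\le2\le4\Gamma/\omega$. Otherwise $\omega/2\le|\hat\mu|\le2$ and
$$|\hat w/\hat\mu-w/\mu|\le4\Gamma/\omega^2\le2/\omega,$$
so Lemma 5 applies with $\varrho=3/\omega$. In both cases,

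$$\|\tilde h-h\|_2\le C\Gamma.\tag{10}$$

For every $v\in\mathbb L^2([0,1]^d)$, the assumptions give

$$\mathbb E\frac{Y_1v(X_1)}{q(X_1)}=\int hv,\qquad\mathbb E\Big(\frac{Y_1v(X_1)}{q(X_1)}\Big)^2\le C_*^2\|v\|_2^2.\tag{11}$$

In particular, $\mathbb E(\hat\mu-\mu)^2\le C_*^2/n$.

Write $h=\pm\prod_\ell f_\ell$ with every $\int f_\ell>0$, and put $v_\ell=f_\ell-1$. By **(H1)** and **(H5)**,
$$\sum_\ell\|v_\ell\|_1=\sum_\ell\Big(1-\int f_\ell\Big)\le\ln(1/\omega).$$
So Lemma 3 applies with empty $S_\ell$ and $A\le C$. The coefficients of $w_\ell$ are
$$\alpha_{\ell,j,k}=\mathbb EW_{1,\ell,j,k}=\pm b_{\ell,j,k}\prod_{i\ne\ell}\int f_i,$$
and thus $|\alpha_{\ell,j,k}|\le|b_{\ell,j,k}|$.

*A fixed threshold.* Drop the indices $\ell,j,k$ and put $\zeta=4C_*\sqrt{t/m}$. By (11), the bias of $\bar\alpha^{\,t}$ is at most $C_*\sqrt{t/m}$. Its centered summands are bounded by $2C_*\sqrt{m/t}$ and have variance at most $C_*^2$. Apply the Bernstein inequality (see Appendix) at level $t+y$, using $\sqrt{2(t+y)}\le\sqrt{2t}+y/\sqrt{2t}$ and $t\ge1$. This gives
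$$\mathbb P\big(|\bar\alpha^{\,t}-\alpha|>\zeta+2C_*y/\sqrt m\big)\le2e^{-t-y},\qquad y\ge0.$$
Hence $\mathbb E(|\bar\alpha^{\,t}-\alpha|-\zeta)_+^2\le Ce^{-t}/m$.

Soft thresholding at $\zeta$ is 1-Lipschitz. It sends every point within $\zeta$ of $\alpha$ to a point that lies between $0$ and $\alpha$ and within $2\zeta$ of $\alpha$. Therefore
$$|\hat\alpha^{\,t}-\alpha|\le\min(|\alpha|,2\zeta)+(|\bar\alpha^{\,t}-\alpha|-\zeta)_+.$$
Squaring and summing over $\ell$ and $k$, we obtain $\mathbb E\|\hat\alpha_j^{\,t}-\alpha_j\|_2^2\le C\mathcal E_j(t)$.

*The selected threshold.* Condition on the first $m$ observations. Let $\Pi$ be the orthogonal projection on the span of $\alpha_j$ and the $\hat\alpha_j^{\,t}$, $t\in T_m$. Then $\hat t_j$ also minimizes $\|\hat\alpha_j^{\,t}-\Pi Z_j\|_2$, so
$$\|\hat\alpha_j^{\,\hat t_j}-\alpha_j\|_2\le\|\hat\alpha_j^{\,t_j}-\alpha_j\|_2+2\|\Pi(Z_j-\alpha_j)\|_2.$$
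The functions $x\mapsto\psi_{j,k}(x_\ell)$ in use have zero integrals, so they are orthonormal in $\mathbb L^2([0,1]^d)$. By (11), the covariance matrix of $Z_j$ is at most $C_*^2/m$ times the identity. Thus $\mathbb E\|\Pi(Z_j-\alpha_j)\|_2^2\le C_*^2(|T_m|+1)/m$.

Summing over $j$ and using Lemmas 3 and 1, we find
$$\mathbb E|\hat w-w|^2\le C\Big(\sum_{j\le j_m}\mathcal E_j(t_j)+\sum_{j>j_m}\|b_j\|_2^2+\frac{\ln^2(em)}m\Big)\le CR_n.$$
Together with (10), this proves the theorem. □

**Proof of Theorem 4.** *Parameters.* Let $D$ be the power of two in $(d/2,d]$. We choose $a\in(0,1]$ and two powers of two, $B$ and $W$, as follows.

- If $d\le d_n$, take $a=1/d_n$, $B=4$ and $4\le W/n^{1/(2s+1)}<8$.
- If $d>d_n$, take $a=R_n$, $4da\le B<8da$ and $16\le W/\max(1,na^2/\Lambda_n)<32$.

In both cases $4\le B\le DW$, and

$$\frac{aD}B\le1,\qquad\frac{a^2D}B\ge\frac{R_n}{16},\qquad\frac{na^2}W\le\ln B,\qquad\frac{aW^s}{\min(B,W)^{1/p}}\le C.\tag{12}$$

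Only the last two inequalities in the second case need comment. Lemma 1(i) gives $\ln B\ge\ln(4d/d_n)\ge\Lambda_n$, and the third follows. The fourth is clear if $na^2\le\Lambda_n$. Otherwise it follows from $a\le R_n^{(2)}$ and $a\le R_n^{(3)}$, since
$$aW^sB^{-1/p}\le Ca^{2s+1-1/p}(n/\Lambda_n)^sd^{-1/p}\le C,\qquad aW^{s-1/p}\le Ca^{2\bar s+1}(n/\Lambda_n)^{\bar s}\le C.$$

*Hypotheses.* Fix a nonzero $C^\infty$ function $\chi$, supported in $(0,1/2)$, with $0\le\chi\le1$. Let $\epsilon\in(0,\min(1/2,1-\omega)]$ be a small constant. Until its final choice, $C$ and $c$ do not depend on $\epsilon$.

Order the pairs $(\ell,k)$, with $1\le\ell\le D$ and $0\le k<W$, lexicographically. Cut this list into $H=DW/B$ consecutive blocks of size $B$. A word $\eta\in\{1,\ldots,B\}^H$ selects one pair in each block. Set
$$u_\ell^\eta(x)=\epsilon a\sum_{k:\,(\ell,k)\text{ selected}}\chi(Wx-k),\qquad h_\eta(x)=\prod_{\ell=1}^d\big(1-u_\ell^\eta(x_\ell)\big).$$
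The factors satisfy **(H1)**. Put $k_0=\max(W/B,1)$. Since $B$ and $W$ are powers of two, exactly $H/k_0$ coordinates carry $k_0$ bumps, and the others carry none.

Let $u=u_\ell^\eta$. By (12), $\|u^{(i)}\|_p\le C\epsilon aW^i(k_0/W)^{1/p}\le C\epsilon W^{i-s}$ for $i\in\{0,N\}$. For $j\ge\tau$, (2), the Taylor formula and the vanishing moments give
$$2^{j(s+1/2-1/p)}\|\beta_j(u)\|_p\le C2^{js}\min\big(\|u\|_p,2^{-jN}\|u^{(N)}\|_p\big)\le C\epsilon\min\big((2^j/W)^s,(W/2^j)^{N-s}\big).$$
The right side sums over $j$ to at most $C\epsilon$. So $h_\eta\in\mathcal H$ for small $\epsilon$, whatever $r$.

*Distances.* Put $\bar u=\epsilon a(k_0/W)\int\chi\le1/2$. The integral $\mu=\int h_\eta=(1-\bar u)^{H/k_0}$ does not depend on $\eta$, and $\mu\ge1-\epsilon aD/B\ge\omega$. We have $h_\eta=\mu F(v^\eta)$, where
$$v_\ell^\eta=-\frac{u_\ell^\eta-\int u_\ell^\eta}{1-\bar u},\qquad|v^\eta|^2\le4\epsilon^2a^2H/W\le1.$$
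Each $u_\ell^\eta-u_\ell^{\eta'}$ is supported in a set of measure at most $1/2$. By the Cauchy–Schwarz inequality, centering it removes at most half of its squared norm. With $\operatorname{dist}$ the Hamming distance, Lemma 5 then yields

$$c\,\epsilon^2a^2\operatorname{dist}(\eta,\eta')/W\le\|h_\eta-h_{\eta'}\|_2^2\le C\epsilon^2a^2H/W.\tag{13}$$

*Conclusion.* Take a maximal set of words at mutual distance at least $H/8$ that contains the $B$ constant words. A Hamming ball of radius $H/8$ has at most $2^HB^{H/8}\le B^{5H/8}$ elements. So this set has cardinality $P\ge\max(4,B^{3H/8})$.

By (12) and (13), the Kullback–Leibler divergence between two of the corresponding laws of the sample is
$$\frac n{2\sigma^2}\|h_\eta-h_{\eta'}\|_2^2\le C\epsilon^2H\ln B\le\frac14\ln P,$$
once $\epsilon$ is fixed small enough. By the Fano inequality (see Appendix), the rule choosing the $h_\eta$ nearest to $\check h$ errs with probability at least $1/4$ for some $\eta$. For that $\eta$, (13) and (12) give
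$$\mathbb E\|\check h-h_\eta\|_2^2\ge ca^2H/W=ca^2D/B\ge cR_n.\qquad\square$$

**Proof of Corollary 1.** Define $p\in[1,\infty]$ by $1/p=\max_\ell(1/p_\ell-s_\ell+s_*)$. Then $s_*-1/p=\min_\ell(s_\ell-1/p_\ell)>-1/2$, so $(s_*,p)$ satisfies (3). Comparing the $\ell_p$ and $\ell_{p_\ell}$ norms at level $j$ gives
$$2^{j(1/2-1/p)}\|\beta_j(f_\ell)\|_p\le CM2^{-j(s_\ell-(1/p_\ell-1/p)_+)}\le CM2^{-js_*}.$$
All the factors thus lie in $B^{s_*}_{p,\infty}(CM)$. Apply Theorems 2 and 3, together with $R_n\le CR_n^{(1)}$. □

## Appendix

We used two classical inequalities.

*Bernstein inequality* (Boucheron *et al.* 2013, Section 2.8). Let $V_1,\ldots,V_m$ be independent and centered, with $|V_i|\le b$ and $\mathbb EV_i^2\le v$. For every $y>0$,
$$\mathbb P\Big(\Big|\frac1m\sum_{i=1}^mV_i\Big|>\sqrt{\frac{2vy}m}+\frac{by}{3m}\Big)\le2e^{-y}.$$

*Fano inequality* (Tsybakov 2009, Section 2.7). If $P\ge2$ probability measures have pairwise Kullback–Leibler divergences at most $K$, then every test between them has maximal error probability at least $1-(K+\ln2)/\ln P$.
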